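# Plausible GMM: A Sharp Threshold for Optimality in the Gaussian Limit Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plausible GMM places a prior on the violation of moment conditions and reports credible regions that cover on average over this prior. We ask whether other regions can give the same guarantee with less volume. We work in the Gaussian limit experiment with known Jacobian, use a flat prior for the structural parameter, and require coverage however that parameter depends on the violation. For a nonsingular Gaussian prior on the violation, the credible ellipsoid for the full parameter has the smallest expected volume at every parameter value if and only if the quasi-posterior variance is at most twice what it would be without sampling error. We give the corresponding condition for subvectors. In just-identified models, we find the exponential rate, in the dimension, of the saving available below the threshold. For a class of priors that includes Gaussian and uniform ones, no other valid region is as small in every sample, whatever the dimension.

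## 1. Introduction

Moment conditions in empirical economics are often believed to hold only approximately. Chernozhukov, Hansen, Kong and Wang (2025), hereafter CHKW, express this belief through a prior $\pi$ on the violation $\mu$ and base inference on a quasi-posterior. They call the method plausible GMM (PGMM). One of their justifications is *ex ante* coverage: if nature draws $\mu$ from $\pi$ and then generates data with structural parameter $\theta(\mu)$, the credible region covers $\theta(\mu)$ at the nominal rate in large samples. Another is that quasi-Bayes decision rules are limits of Bayes rules.

Neither property rules out better procedures. Under correct specification the credible region is asymptotically the Wald ellipsoid, which can be improved in two classical ways. Its expected volume can be reduced at any chosen parameter value, by 15% for a 95% interval (Pratt, 1961). In three or more dimensions it is also dominated by regions of equal volume and higher coverage (Brown, 1966; Joshi, 1967). One might expect both improvements to carry over to PGMM.

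In this paper, we show that a prior on misspecification can eliminate both. We study flat-prior PGMM in the Gaussian limit experiment and compare it with all regions that have ex ante coverage for every map $\mu\mapsto\theta(\mu)$. PGMM itself has this property. Allowing $\theta$ to vary with $\mu$ is essential to our volume bounds.

Our main result concerns nonsingular Gaussian priors. Let $V$ be the quasi-posterior variance and $V_\infty$ its value without sampling error. The credible ellipsoid for $\theta$ minimizes expected volume, simultaneously at every parameter value, exactly when
$$V\preceq 2V_\infty .$$
In a just-identified model, this says that the prior variance of the violation is at least the sampling variance of the moments. Theorem 1 gives the exact condition for any linear target, and for expected volume averaged over Gaussian beliefs about $\theta$. Theorem 2 shows that, in just-identified models below the threshold, the available saving can be exponential in the dimension, and it identifies the exponent. Theorem 4 carries the lower bound of Theorem 1 to strongly identified i.i.d. moment models under local misspecification.

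The Stein effect disappears more easily. Theorem 3 covers Gaussian priors, uniform priors on boxes and ellipsoids, and their mixtures with a point mass at zero, however concentrated these priors are. In every dimension, each almost everywhere unique quasi-Bayes rule for a bounded loss in $\theta$ is admissible. Moreover, no other valid region is as small as the credible region in every sample.

Prior-averaged coverage under misspecification appears in Conley, Hansen and Rossi (2012). Andrews, Barnhard and Carlson (2026) and Kline (2026) construct intervals with such coverage under rotation-invariant and exchangeable violations, respectively. We instead fix the prior and look for the smallest region. The closest efficiency result is that of Armstrong and Kolesár (2021), who require coverage for every $\mu$ in a set and show that their intervals are nearly optimal. Under the ex ante criterion we obtain exact optimality, together with the exact condition for it.

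Our methods build on earlier ideas. Bounding expected volume by a Neyman–Pearson argument is due to Pratt (1961). Brown, Casella and Hwang (1995) solve the multivariate problem without misspecification, and Elliott, Müller and Watson (2015) use least favorable distributions for related bounds. Our least favorable distribution turns the estimation error into a Berkson (1950) error. That unknown correlation can make extra information useless is familiar from covariance intersection (Julier and Uhlmann, 1997). The proof of Theorem 3 combines the method of Blyth (1951) with an interpolation inequality for entire functions. For linear estimators and quadratic loss, ordinary admissibility is a classical subject (Cohen, 1966; Rao, 1976). Montiel Olea, Qiu and Stoye (2023) find a different link between partial identification and admissibility, in treatment choice.

Section 2 sets up the problem and explains the main idea. Section 3 gives an illustration, Section 4 states the formal results, and Section 5 concludes. Proofs are in the Appendix.

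## 2. The Problem: Main Ideas

### 2.1. The limit experiment

We observe
$$Y=G\theta+\mu+\varepsilon,\qquad \mu\sim\pi,\qquad \varepsilon\sim\mathcal N(0,\Omega),\tag{1}$$
with $\varepsilon$ independent of $(\theta,\mu)$. The known $q\times k$ matrix $G$ has rank $k$, and $\Omega$ is known and positive definite. Model (1) is exact for the moment function $g(Z,\theta)=Z-G\theta$ with normal data. It is also the limit of strongly identified, locally misspecified GMM, and CHKW use it to compare their method with that of Armstrong and Kolesár.

Let $f$ be the density of $U=\mu+\varepsilon$. With a flat prior on $\theta$, the PGMM quasi-posterior is
$$p(\theta\mid y)\propto f(y-G\theta).$$
The target is $\psi=H\theta$, where $H$ is $r\times k$ with rank $r$. Fix $\alpha\in(0,1)$, and let $C_0(y)$ be the highest quasi-posterior density region for $\psi$ with mass $1-\alpha$.

### 2.2. Ex ante validity and expected volume

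A *region* is a Borel subset of $\mathbb R^r\times\mathbb R^q$, with sections $C(y)\subset\mathbb R^r$. For a Borel map $\vartheta:\mathbb R^q\to\mathbb R^k$, let $\mathbb P_\vartheta$ denote model (1) with $\theta=\vartheta(\mu)$. Call $C$ **valid** if
$$\mathbb P_\vartheta\{H\theta\in C(Y)\}\ge1-\alpha\tag{2}$$
for every $\vartheta$, and **affinely valid** if (2) holds for every affine $\vartheta$. The region $C_0$ satisfies (2) with equality for every $\vartheta$ and every $\pi$ (Appendix 6.1).

This definition follows CHKW, who index the parameter by $\mu$ and whose simulations of ex ante coverage make it a linear function of $\mu$. It suits a researcher who has beliefs about the violation but is unwilling to assume that it is unrelated to the structural effect. If only constant maps were allowed, a Gaussian prior would reduce (1) to an ordinary normal means problem, and the classical improvements would apply.

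We measure a region by
$$\mathcal V(C)=\mathbb E|C(Y)|\quad\text{when }\theta\sim\mathcal N(\theta_0,\Sigma)\text{ independently of }\mu,\tag{3}$$
where $|\cdot|$ is Lebesgue measure and $\Sigma\succeq0$. The case $\Sigma=0$ gives expected volume at the point $\theta_0$. Other values describe a researcher who wants to exploit beliefs about $\theta$ while keeping (2).

### 2.3. Why there is a threshold

Take $q=k=1$, $G=\Omega=1$ and $\pi=\mathcal N(0,\lambda)$. Suppose first that $\lambda=1$, and compare the maps $\theta=0$ and $\theta=-2\mu$. They give $Y=\mu+\varepsilon$ and $Y=-\mu+\varepsilon$, so $Y\sim\mathcal N(0,2)$ under both.

Under the second map, the error $Y-\theta=\mu+\varepsilon$ is independent of $Y$. The true conditional law of $\theta$ is therefore $\mathcal N(Y,2)$, which is the quasi-posterior. No region with correct coverage under this map can be shorter on average than $C_0$. Expected length depends only on the law of $Y$, so the same bound holds at $\theta=0$.

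For $\lambda>1$, the argument works with $\theta=\xi-(1+1/\lambda)\mu$, where $\xi$ is an independent centered normal variable with variance $\lambda-1/\lambda$. For $\lambda<1$ no such $\xi$ exists, and we show that a shorter valid region can then be built.

## 3. An Empirical Illustration

In a just-identified model with a scalar target, Theorem 1 implies a simple check. For the PGMM interval to minimize expected length at a point, it must be at least $\sqrt2$ times as long as the conventional interval (Corollary 1).

Table 1 of CHKW reports intervals for the effect of institutions on output. In the just-identified specification, the two-stage least squares interval is $[0.56,1.38]$. The Gaussian approximations to PGMM are $[0.52,1.42]$ under the baseline prior and $[0.42,1.52]$ under the diffuse prior. The length ratios are about $1.10$ and $1.34$. Taking the Gaussian approximation at face value, both intervals fall on the side of the threshold where improvement is possible.

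The situation changes as the sample grows with the prior held fixed. If $\pi=\mathcal N(0,\Lambda)$ and $\Omega=\Omega_1/T$ in (1), then PGMM is exactly optimal for every linear target once $T$ is at least the largest eigenvalue of $\Lambda^{-1}\Omega_1$.

## 4. Theoretical results

### 4.1. Notation

We write $\preceq$ for the positive semidefinite order and $\phi_\Omega$ for the $\mathcal N(0,\Omega)$ density. A superscript $+$ denotes the Moore–Penrose inverse. "Almost everywhere" (a.e.) refers to Lebesgue measure.

### 4.2. The threshold under Gaussian priors

**Assumption 1** (Gaussian prior). $\pi=\mathcal N(0,\Lambda)$ with $\Lambda$ positive definite.

Define
$$A=(\Omega+\Lambda)^{-1},\quad V=(G^\top AG)^{-1},\quad V_\infty=(G^\top\Lambda^{-1}G)^{-1},\quad D=V-V_\infty,\quad W=HV_\infty H^\top .$$
The matrix $D$ is positive definite because $A\prec\Lambda^{-1}$. The quasi-posterior is $\mathcal N(\widehat\theta(y),V)$, where $\widehat\theta(y)=VG^\top Ay$. Thus $C_0(y)$ is an ellipsoid whose volume $v_0$ does not depend on $y$. The relevant condition is
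$$DH^\top W^{-1}HD\ \preceq\ V_\infty+\Sigma.\tag{4}$$

**Theorem 1** (Sharp threshold). *Let Assumption 1 hold, and fix $\theta_0$ and $\Sigma$.*

*(i) If (4) holds, every affinely valid region satisfies $\mathcal V(C)\ge v_0$, with equality only if $C=C_0$ a.e.*

*(ii) If (4) fails, some valid region satisfies $\mathcal V(C)<v_0$.*

*Proof.* See Appendix 6.2.

Condition (4) involves neither $\theta_0$ nor $\alpha$. When it holds with $\Sigma=0$, the same region is therefore best at every parameter value.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If $V\preceq2V_\infty$, then (4) holds for all $H$ and $\Sigma$. For $H=I_k$ and $\Sigma=0$, the two conditions are equivalent.*

*(b) $\Lambda\succeq\Omega$ implies $V\preceq2V_\infty$, and the converse holds if $q=k$.*

*(c) If $q=k$, $r=1$, $\Sigma=0$ and (4) holds, then $C_0$ is at least $\sqrt2$ times as long as the Wald interval that assumes $\mu=0$.*

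*Proof.* See Appendix 6.2.

The proof also strengthens the Bayesian interpretation of PGMM in this experiment. For $H=I_k$ and any $\Lambda\succ0$, condition (4) holds once $\Sigma$ is large enough. Lemma 1 then shows that the flat-prior quasi-posterior of $\theta$ is exactly the posterior under a proper joint prior whose $\mu$-marginal is $\pi$. No limit of priors is needed.

### 4.3. The saving below the threshold

The improvement constructed for Theorem 1(ii) may be very small. We next determine how large the best improvement is when there are many parameters. For $\lambda>0$, let $s=s(\lambda)\in(0,1]$ solve
$$s^{-2}+s^{-1}=1+\frac1{\min(\lambda,1)},\qquad\text{and set}\qquad \rho(\lambda)=\sqrt{(1+s-s^2)\,e^{s-1}} .$$

**Theorem 2** (Exponential rate). *Let Assumption 1 hold with $q=k$, $H=I_k$ and $\Sigma=0$. Suppose the eigenvalues $\lambda_1,\dots,\lambda_k$ of $\Omega^{-1}\Lambda$ are at least $\underline\lambda>0$. Let $v^*$ be the infimum of $\mathcal V(C)$ over valid regions. Then*
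$$\Big|\log\frac{v^*}{v_0}-\sum_{j=1}^k\log\rho(\lambda_j)\Big|\le B\sqrt k,$$
*where $B$ depends only on $\alpha$ and $\underline\lambda$. The same holds for the infimum over affinely valid regions.*

*Proof.* See Appendix 6.3.

Thus $\rho$ is the best volume ratio per coordinate as $k$ grows. It rises from $e^{-1/2}$ to $1$:

| $\lambda$ | $\to0$ | $0.1$ | $0.25$ | $0.5$ | $\ge1$ |
|---|---|---|---|---|---|
| $\rho(\lambda)$ | $0.607$ | $0.801$ | $0.895$ | $0.966$ | $1$ |

The explicit region (9) attains this rate.

### 4.4. Admissibility under general priors

**Assumption 2** (Prior). $\pi$ is a finite mixture of laws, each of which is either nonsingular normal or compactly supported. On some nonempty open set, $\pi$ dominates a positive multiple of Lebesgue measure.

This covers the nondegenerate Gaussian and uniform priors in the applications of CHKW. It places no lower bound on the scale of the prior, and it allows almost all of the mass to sit at $\mu=0$.

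**Theorem 3** (No Stein effect). *Let Assumption 2 hold, with any $q\ge k\ge r$.*

*(i) Let $\ell(\theta,d)$ be a bounded measurable loss, and let $\delta_0$ be a measurable rule minimizing quasi-posterior expected loss. Suppose a measurable rule $\delta$ satisfies*
$$\mathbb E_\vartheta\,\ell(\theta,\delta(Y))\le\mathbb E_\vartheta\,\ell(\theta,\delta_0(Y))\quad\text{for every }\vartheta.$$
*Then $\delta(y)$ also minimizes quasi-posterior expected loss for a.e. $y$. If the minimizer is a.e. unique, then $\delta=\delta_0$ a.e.*

*(ii) If $C$ is valid and $|C(y)|\le|C_0(y)|$ for a.e. $y$, then $C=C_0$ a.e.*

*Proof.* See Appendix 6.4.

A rule whose risk is no larger at each $(\theta,\mu)\in\mathbb R^k\times\operatorname{supp}\pi$ satisfies the hypothesis of (i). An a.e. unique quasi-Bayes rule is therefore admissible in the ordinary frequentist sense as well.

The second sentence of Assumption 2 cannot simply be dropped. If $\mu\equiv0$ and $r\ge3$, part (ii) fails by the results of Brown (1966) and Joshi (1967) described in the Introduction. It can also fail for two-point priors. Take $G=\Omega=I_4$, let $\pi$ be uniform on $\pm(0,0,0,1)^\top$, and let $\psi$ consist of the first three coordinates. Then $C_0$ is the usual ball for a three-dimensional normal mean.

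### 4.5. The lower bound in moment condition models

**Assumption 3** (Regular moment model). Under a law $P_0$, the moment function satisfies $\mathbb E_0g(Z,\theta_*)=0$, and $\Omega=\operatorname{Var}_0\,g(Z,\theta_*)$ is finite and nonsingular. At $\theta_*$, the function $g$ is $L^2(P_0)$-continuous in the parameter, and its mean is differentiable with derivative $-G$ of rank $k$.

The moments themselves need not be smooth, so quantile moments are allowed. We now use local units: the structural parameter is $\theta_T=\theta_*+\theta/\sqrt T$ and the violation is $\mu/\sqrt T$.

Let $g_T$ be $g(Z,\theta_*)\mathbf 1\{\|g(Z,\theta_*)\|\le T^{1/4}\}$ minus its $P_0$-mean. Let $P_{T,\theta,\mu}$ have $P_0$-density $1+T^{-1/2}\eta_T^\top g_T$, where
$$\eta_T=\big(\mathbb E_0[g(Z,\theta_T)g_T^\top]\big)^{-1}\big(\mu-\sqrt T\,\mathbb E_0g(Z,\theta_T)\big).$$
Since $\eta_T\to\Omega^{-1}(G\theta+\mu)$, this defines a probability law for each $(\theta,\mu)$ and all large $T$. Under it, $g(Z,\theta_T)$ has mean exactly $\mu/\sqrt T$. Where the formula does not define a law we use $P_0$, a convention that does not affect limiting coverage.

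**Theorem 4** (Asymptotic bound). *Let Assumptions 1 and 3 and condition (4) hold. Let $C_T$ be regions for $H\theta$ based on $T$ independent draws from $P_{T,\theta,\mu}$. Suppose that, for every affine $\vartheta$, their coverage under $\mu\sim\pi$ and $\theta=\vartheta(\mu)$ has limit inferior at least $1-\alpha$. Then $\liminf_T\mathbb E|C_T|\ge v_0$ when $(\theta,\mu)$ is drawn as in (3).*

*Proof.* See Appendix 6.5.

The bound $v_0$ is the limiting volume, in local units, of the ellipsoid given by the Gaussian approximation in Theorem 1 of CHKW.

## 5. Conclusion

In the Gaussian limit experiment, with $\theta$ allowed to depend on $\mu$, ex ante coverage can determine the best region uniquely. Under a Gaussian prior, flat-prior PGMM is that region exactly when (4) holds. Under the broader priors of Assumption 2, it cannot be improved uniformly in any dimension. These results do not cover weak identification or nonlinear models with nonlocal priors. We have also not determined the exact minimum volume below the threshold in a fixed dimension.

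## 6. Appendix: Proofs

The letter $B$ denotes finite positive constants that may change from line to line. Both classes of maps $\vartheta$ are closed under adding constants, so we take $\theta_0=0$.

### 6.1. Coverage of $C_0$

The quasi-posterior of $\psi$ is a location mixture of normal densities with a common nonsingular covariance. It is therefore positive, real analytic and nonconstant, so its level sets are null. Hence $C_0(y)$ has mass exactly $1-\alpha$. Up to null sets, it is the only set of largest mass among those with volume at most $|C_0(y)|$.

Write $U=G\tau+z$ with $z$ orthogonal to the columns of $G$. Given $z$, the vector $-\tau$ has density $p(\cdot\mid z)$. Also $C_0(Y)=H(\theta+\tau)+C_0(z)$. Thus $H\theta\in C_0(Y)$ if and only if $-H\tau\in C_0(z)$. This event has probability $1-\alpha$ and does not involve $\vartheta$. ∎

### 6.2. Proofs of Theorem 1 and Corollary 1

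Under (3), $Y$ has the $\mathcal N(0,S)$ density $M$, where $S=\Omega+\Lambda+G\Sigma G^\top$. Let $c$ be the value of the quasi-posterior density $p(\psi\mid y)$ on the boundary of $C_0(y)$. It does not depend on $y$.

**Lemma 1** (Least favorable distribution). *Suppose Assumption 1 and (4) hold. Put $\nu=V_\infty G^\top\Lambda^{-1}\mu$, and let $\mathbb P^*$ be model (1) with*
$$\theta=\xi-(I_k+DH^\top W^{-1}H)\nu,\qquad \xi\sim\mathcal N\big(0,\;V_\infty+\Sigma-DH^\top W^{-1}HD\big),$$
*where $\xi$ is independent of $(\mu,\varepsilon)$. Under $\mathbb P^*$, $Y$ has density $M$, and the conditional density of $\psi$ given $Y=y$ is $p(\psi\mid y)$.*

*Proof.* We have $\operatorname{Var}\nu=V_\infty$ and $\operatorname{Cov}(\mu,\nu)=GV_\infty$, so $\mu^\perp=\mu-G\nu$ is independent of $\nu$. Write
$$Y=G(\theta+\nu)+\mu^\perp+\varepsilon .$$
Under both $\mathbb P^*$ and (3), $\theta+\nu$ is $\mathcal N(0,V_\infty+\Sigma)$ and independent of $(\mu^\perp,\varepsilon)$. This proves the first claim.

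Let $X=H(\widehat\theta(Y)-\theta)=HVG^\top AU$, which is $\mathcal N(0,HVH^\top)$. Then $\operatorname{Cov}(U,X)=GVH^\top$ and $\operatorname{Cov}(\nu,X)=V_\infty H^\top$. Under $\mathbb P^*$ it follows that
$$\operatorname{Cov}(\theta,X)=-V_\infty H^\top-DH^\top=-VH^\top .$$
Hence $\operatorname{Cov}(Y,X)=0$. By joint normality $X$ is independent of $Y$, and $\psi=H\widehat\theta(Y)-X$ has the stated conditional law. ∎

**Proof of Theorem 1(i).** Assume $\mathcal V(C)<\infty$. Given $\xi$, the parameter in Lemma 1 is affine in $\mu$, so $\mathbb P^*\{\psi\in C(Y)\}\ge1-\alpha$. Pointwise,
$$(\mathbf 1_C-\mathbf 1_{C_0})\,(p(\psi\mid y)-c)\le0,$$
with strict inequality a.e. where $C$ and $C_0$ differ. Integrating against $M(y)\,d\psi\,dy$ gives
$$c\,(\mathcal V(C)-v_0)\ \ge\ \mathbb P^*\{\psi\in C(Y)\}-(1-\alpha)\ \ge\ 0 .$$
The first inequality is strict unless $C=C_0$ a.e. ∎

**Proof of Theorem 1(ii).** We alter the acceptance sets for values of $\psi$ far from zero. This saves volume but loses coverage for some $\mu$. We restore coverage by slightly enlarging all acceptance sets, and show that the saving is the larger effect.

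*Step 1: two exponents.* Since (4) fails, there is $\beta$ with $\beta^\top DH^\top W^{-1}HD\beta>\beta^\top(V_\infty+\Sigma)\beta$. Define
$$\bar\theta=(V+\Sigma)\beta,\quad \omega=AGV\beta,\quad b=-W^{-1}HD\beta,\quad l=\omega-\Lambda^{-1}GV_\infty(\beta-H^\top b).$$
Then $G^\top\omega=\beta$, $G^\top l=H^\top b$ and $S\omega=G\bar\theta$. Set
$$\kappa_0=\omega^\top S\omega=\beta^\top(V+\Sigma)\beta,\qquad \kappa_1=\omega^\top\Omega\omega-2l^\top\Omega\omega-l^\top\Lambda l .$$
Substituting $\Omega\omega=GV\beta-\Lambda\omega$ gives
$$\begin{aligned}\kappa_1&=\beta^\top V\beta-2b^\top HV\beta-(\beta-H^\top b)^\top V_\infty(\beta-H^\top b)\\&=\beta^\top D\beta+\beta^\top DH^\top W^{-1}HD\beta\ >\ \kappa_0 .\end{aligned}$$

*Step 2: where the region is altered.* For $0\le a<\alpha$, let $C_a$ be the credible ellipsoid of mass $1-\alpha+a$. Its volume is $v_a=v_0+a/c+o(a)$. Let $\mathcal U_a=\{u:0\in C_a(u)\}$. Then $H\theta\in C_a(y)$ if and only if $y-G\theta\in\mathcal U_a$, and $\mathbb P(U\in\mathcal U_a)=1-\alpha+a$.

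Choose a positive multiple $d$ of $\Omega(\omega-l)$ and a point $u_0$ such that $u_0$ and $u_0+d$ both lie on the boundary of $\mathcal U_0$. If $H\widehat\theta(d)\ne0$, scale $d$ so that $d/2$ is on the boundary and take $u_0=-d/2$. Otherwise any boundary point will do.

For $t\ge1$, let $\Psi_t$ be the unit cube centered at $tH\bar\theta$. For $\psi\in\Psi_t$, put
$$\theta_\psi=t\bar\theta+H^+(\psi-tH\bar\theta),\qquad y_\psi=G\theta_\psi+u_0 .$$
Then $H\theta_\psi=\psi$, and $y_\psi-tS\omega$ is bounded. In Steps 3 and 4, constants do not depend on $t$, $\psi$, $\theta$ or $\mu$.

*Step 3: the saving.* For bounded $x$,
$$\log M(tS\omega+x)=-\kappa_0t^2/2-t\omega^\top x+O(1).$$
Hence $M(y_\psi+d)\le B_1e^{-t\omega^\top d}M(y_\psi)$ for a constant $B_1$. With $K=e^{t\omega^\top d}/(2B_1)$, we obtain
$$M(y_\psi)-KM(y_\psi+d)\ge2\gamma_t,\qquad \gamma_t=e^{-\kappa_0t^2/2-Bt}.\tag{5}$$

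*Step 4: the loss of coverage.* Let $H\theta=\psi\in\Psi_t$, let $\mu$ be arbitrary, and put $x=y_\psi-G\theta-\mu$. We claim that
$$\phi_\Omega(x)-K\phi_\Omega(x+d)\le\epsilon_tL_t(\mu),\tag{6}$$
where
$$\epsilon_t=e^{-\kappa_1t^2/2+Bt},\qquad L_t(\mu)=e^{t\,l^\top\mu-t^2l^\top\Lambda l/2}.$$
Note that $\int L_t\,d\pi=1$.

We may assume the left side of (6) is positive. Taking logarithms then gives $d^\top\Omega^{-1}x\ge t\,\omega^\top d-B$. By the choice of $d$,
$$(\omega-l)^\top x\ge t(\omega-l)^\top\Omega\omega-B .$$
Because $G^\top l=H^\top b$ and $H\theta=H\theta_\psi$, we also have $l^\top x=l^\top u_0-l^\top\mu$. Adding these two relations bounds $\omega^\top x$ from below, and so
$$\tfrac12x^\top\Omega^{-1}x\ \ge\ t\,\omega^\top x-\tfrac{t^2}2\omega^\top\Omega\omega\ \ge\ -t\,l^\top\mu+\tfrac{t^2}2(\kappa_1+l^\top\Lambda l)-Bt .$$
Thus $\phi_\Omega(x)\le\epsilon_tL_t(\mu)$, which proves (6).

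*Step 5: the new region.* Since $\kappa_1>\kappa_0$, we can fix $t$ with $2\epsilon_t/c<\gamma_t$. The densities $M$ and $\phi_\Omega$ are Lipschitz. So there is $\eta>0$ such that, when each evaluation point is moved by at most $\eta$, (5) holds with right side $\gamma_t$ and (6) holds with right side $\epsilon_t(L_t(\mu)+1)$.

For small $\tau>0$, put $a=2\tau\epsilon_t$. Choose Borel sets

- $E_0\subset\mathcal U_0$, within distance $\eta$ of $u_0$, with $|E_0|=\tau$;
- $E_1\subset\mathbb R^q\setminus\mathcal U_a$, within distance $\eta$ of $u_0+d$, with $|E_1|=K\tau$.

These exist for small $\tau$ because both points are on the boundary of $\mathcal U_0$ and $\mathcal U_a\downarrow\mathcal U_0$. Form $C$ from $C_a$ as follows. For each $\psi\in\Psi_t$, exclude $\psi$ when $y\in G\theta_\psi+E_0$, and include it when $y\in G\theta_\psi+E_1$.

For every $(\theta,\mu)$, the conditional coverage of $C$ is at least
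$$\mathbb P(U\in\mathcal U_a\mid\mu)-\tau\epsilon_t(L_t(\mu)+1).$$
This bound does not depend on $\theta$, and its $\pi$-integral is $1-\alpha$. Hence $C$ is valid. Finally, since $|\Psi_t|=1$,
$$\mathcal V(C)\le v_a-\tau\gamma_t=v_0+\tau(2\epsilon_t/c-\gamma_t)+o(\tau),$$
which is less than $v_0$ for small $\tau$. ∎

**Proof of Corollary 1.** The matrix $V_\infty^{1/2}H^\top W^{-1}HV_\infty^{1/2}$ is an orthogonal projection. Hence $H^\top W^{-1}H\preceq V_\infty^{-1}$, with equality for $H=I_k$. Next, $DV_\infty^{-1}D\preceq V_\infty$ means $(V_\infty^{-1/2}DV_\infty^{-1/2})^2\preceq I_k$, which is equivalent to $D\preceq V_\infty$. This proves (a).

If $\Lambda\succeq\Omega$, then $A\succeq\Lambda^{-1}/2$, so $V\preceq2V_\infty$. If $q=k$, then $D=G^{-1}\Omega G^{-\top}$ and $V_\infty=G^{-1}\Lambda G^{-\top}$. This proves (b).

For (c), multiply (4) by $H$ on the left and $H^\top$ on the right to get $HDH^\top\le W$. Hence $HVH^\top\ge2HDH^\top$, and $HDH^\top$ is the Wald variance. ∎

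### 6.3. Proof of Theorem 2

Linear changes of coordinates preserve volume ratios, so take $G=\Omega=I_k$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Write $s_j=s(\lambda_j)$ and $\underline s=s(\underline\lambda)\le s_j$. In this proof, $\pi$ in formulas denotes the numerical constant. Define
$$Q_1=\sum_j\frac1{s_j}\Big[\frac{(y_j-\theta_j)^2}{1+\lambda_j}-1\Big],\qquad Q_2=\sum_j\Big(\frac1{s_j}-s_j\Big)\Big[\Big(y_j-\frac{\theta_j}{1+s_j}\Big)^2-1\Big].$$

*Step 1: a change of measure.* Define $\mathbb P^\dagger$ coordinate by coordinate. If $\lambda_j\ge1$, use the scalar construction of Lemma 1. If $\lambda_j<1$, set $\theta_j=-(1+1/s_j)\mu_j$. Let $p^\dagger$ be the joint density of $(\theta,Y)$. We claim that
$$\frac{M(y)}{p^\dagger(\theta,y)}=\mathcal K\,e^{(Q_1-Q_2)/2},\qquad \mathcal K=\prod_j\rho(\lambda_j)\sqrt{2\pi e(1+\lambda_j)} .\tag{7}$$

It suffices to check one coordinate. If $\lambda\ge1$, then $s=\rho=1$, and Lemma 1 gives $p^\dagger(\theta,y)=M(y)\phi_{1+\lambda}(y-\theta)$. This is (7).

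If $\lambda<1$, the equation for $s$ gives $s^2/\lambda=1+s-s^2=(1+s)/(1+\lambda)$. Under $\mathbb P^\dagger$,
$$\theta\sim\mathcal N\big(0,(1+s)(1+\lambda)\big),\qquad Y\mid\theta\sim\mathcal N\big(\theta/(1+s),\,1\big).$$
Divide the identity
$$y^2+\frac{(y-\theta)^2}s=\frac{\theta^2}{1+s}+\frac{1+s}s\Big(y-\frac\theta{1+s}\Big)^2$$
by $1+\lambda$ and substitute into the densities. This yields
$$2\log\frac M{p^\dagger}=\log\{2\pi(1+s)\}+s+Q_1-Q_2 .$$
Since $(1+s)e^s=e(1+\lambda)\rho^2$, (7) follows. Consequently, for every region,
$$\mathcal V(C)=\mathcal K\,\mathbb E^\dagger\big[\mathbf 1\{\theta\in C(Y)\}\,e^{(Q_1-Q_2)/2}\big].\tag{8}$$

*Step 2: the lower bound.* Under $\mathbb P^\dagger$, each of $Q_1$ and $Q_2$ is a sum of independent centered $\chi^2_1$ variables with weights in $[0,1/\underline s]$. Each therefore has variance at most $2k/\underline s^2$. By Chebyshev's inequality, for large enough $B$ the event $Q_1-Q_2<-B\sqrt k$ has probability at most $(1-\alpha)/2$. An affinely valid region covers with $\mathbb P^\dagger$-probability at least $1-\alpha$. So (8) gives
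$$\mathcal V(C)\ge\tfrac{1-\alpha}2\,\mathcal K e^{-B\sqrt k/2}.$$

*Step 3: the upper bound.* Let $z=2\sqrt{k/\alpha}/\underline s$ and
$$C^\dagger(y)=\{\theta:\ Q_1\le z,\ Q_2\ge-z\}.\tag{9}$$
Fix any $\vartheta$. Since $Y-\theta=U$, the law of $Q_1$ is the same as in Step 2, and $\mathbb P_\vartheta(Q_1>z)\le\alpha/2$.

Given $\mu$, the variables $Y_j-\theta_j/(1+s_j)$ are independent normals with variance one. Their squares are stochastically at least $\chi^2_1$, and the weights in $Q_2$ are nonnegative. Hence $\mathbb P_\vartheta(Q_2<-z)\le\alpha/2$. Thus $C^\dagger$ is valid, and (8) gives $\mathcal V(C^\dagger)\le\mathcal Ke^{z}$.

*Step 4: comparison with $v_0$.* Steps 2 and 3 show that $\log v^*=\log\mathcal K+O(\sqrt k)$ for either class of regions. The $1-\alpha$ quantile of $\chi^2_k$ is $k+O(\sqrt k)$. Stirling's formula for the volume of a ball therefore gives
$$\log v_0=\sum_j\log\sqrt{2\pi e(1+\lambda_j)}+O(\sqrt k).$$
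Subtracting completes the proof. ∎

### 6.4. Proof of Theorem 3

A linear change of $Y$ preserves Assumption 2, so take $\Omega=I_q$ and write $\phi=\phi_{I_q}$.

**Lemma 2** (Interpolation). *Let Assumption 2 hold. For each polynomial $P$ and each $\epsilon\in(0,1)$, there is $B$ with the following property. For every Borel $h:\mathbb R^q\to[-1,1]$, with $F(\mu)=\mathbb E[h(U)\mid\mu]$,*
$$|\mathbb E[P(U)h(U)]|\le B\Big(\int|F|\,d\pi\Big)^{1-\epsilon}.$$

*Proof.* Let $J=\int|F|\,d\pi\le1$. We bound the left side separately under each mixture component $\pi_i$.

Suppose $\pi_i$ is nonsingular normal. Under this component, $\mu$ given $U$ is normal, with constant covariance and a mean that is an invertible affine function of $U$. The map $\widetilde P\mapsto\mathbb E[\widetilde P(\mu)\mid U]$ therefore preserves the degree of every polynomial, so it is a bijection on polynomials of degree at most $\deg P$. Choose $\widetilde P$ with image $P$. The expectation then equals $\int\widetilde PF\,d\pi_i$. Hölder's inequality and $|F|\le1$ bound its absolute value by $BJ^{1-\epsilon}$.

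Now suppose $\pi_i$ has compact support. Expanding $P(\mu+\varepsilon)$ in Hermite polynomials of $\varepsilon$ shows that $\mathbb E[P(U)h(U)\mid\mu]$ is a finite sum of derivatives of $F$ multiplied by fixed polynomials in $\mu$. The function $F(z)=\int h(u)\phi(u-z)\,du$ is entire on $\mathbb C^q$, with $|F(z)|\le e^{\|\operatorname{Im}z\|^2/2}$.

Let $Q$ be a cube on which $\pi$ dominates a positive multiple of Lebesgue measure. Let $\|\cdot\|_*$ be the supremum over a complex ball, centered at zero, whose interior contains $Q$ and the support of $\pi_i$. By Cauchy's estimates, it suffices to prove $\|F\|_*\le BJ^{1-\epsilon}$.

There is $L\ge2$ such that every polynomial $P_n$ of degree at most $n$ satisfies
$$\|P_n\|_*\le L^{n+1}\int_Q|P_n| .\tag{10}$$
To see this, expand $P_n$ in the orthonormal tensor Legendre basis of $Q$. There are at most $(n+1)^q$ terms. By the three-term recurrence, each basis element has $\|\cdot\|_*\le B^{n+1}$, and each coefficient is thus at most $B^{n+1}\int_Q|P_n|$ in absolute value.

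Put $x=L^{1/\epsilon}$, and let $F_n$ be the Taylor polynomial of $F$ of degree $n$ at zero. Cauchy's estimates for $\zeta\mapsto F(\zeta z)$ on $|\zeta|\le x$ give $\|F-F_n\|_*\le Bx^{-n}$, with $B$ independent of $n$ and $h$. Since $\int_Q|F|\le BJ$, applying (10) to $F_n$ gives
$$\|F\|_*\le BL^n(J+x^{-n}).$$
If $J>0$, take $n=\lceil\log(1/J)/\log x\rceil$. Then $x^{-n}\le J$ and $L^n\le LJ^{-\epsilon}$, as required. If $J=0$, let $n\to\infty$. ∎

**Lemma 3.** *Let Assumption 2 hold, and let $\Delta(\theta,y)\in[-1,1]$ be Borel. Put $\bar\Delta(y)=\int\Delta(\theta,y)f(y-G\theta)\,d\theta$. If $\bar\Delta\ge0$ a.e. and $\mathbb E_\vartheta\Delta(\theta,Y)\le0$ for every $\vartheta$, then $\bar\Delta=0$ a.e.*

*Proof.* For multi-indices $\gamma$, define
$$h_\theta(u)=\Delta(\theta,G\theta+u),\qquad F_\theta(\mu)=\mathbb E[h_\theta(U)\mid\mu],$$
$$a(\theta)=-\mathbb Eh_\theta(U),\qquad b_\gamma(\theta)=\mathbb E[(G^+U)^\gamma h_\theta(U)].$$
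Each $b_\gamma$ is bounded, since $U$ has moments of all orders.

*Step 1: two consequences of the hypothesis.* Constant maps give $a\ge0$. Next, use the map that selects $\theta$ when $F_\theta(\mu)\ge F_{\theta'}(\mu)$ and $\theta'$ otherwise. It gives $\int\max(F_\theta,F_{\theta'})\,d\pi\le0$, or equivalently
$$\int|F_\theta-F_{\theta'}|\,d\pi\le a(\theta)+a(\theta').\tag{11}$$

*Step 2: a slowly varying weight.* For $R\ge1$, let $w_R(\theta)=\exp\{-(1+\|\theta\|^2/R^2)^{1/2}\}$. Its integral is proportional to $R^k$, and $|\partial^\gamma w_R|\le BR^{-|\gamma|}w_R$ for $|\gamma|\le k+1$. By Fubini's theorem,
$$0\le I_R:=\int w_R(G^+y)\bar\Delta(y)\,dy=\int\mathbb E[w_R(\theta+G^+U)h_\theta(U)]\,d\theta .$$
Expand $w_R(\theta+z)$ to order $k$ in $z$. By the integral form of the remainder, the error has $L^1(d\theta)$ norm at most $B\|z\|^{k+1}/R$. Therefore
$$I_R=-\int w_R\,a+\sum_{1\le|\gamma|\le k}\frac1{\gamma!}\int b_\gamma\,\partial^\gamma w_R+O(1/R).\tag{12}$$
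The sum is $O(R^{k-1})$. Since $I_R\ge0$, this forces $\inf a=0$.

*Step 3: absorbing the sum.* Choose $\theta_n$ with $a(\theta_n)\to0$ such that each $b_\gamma(\theta_n)$ in (12) converges, with limit $\bar b_\gamma$. Apply Lemma 2 to $(h_\theta-h_{\theta_n})/2$ with $\epsilon=1/(k+1)$. Using (11) and letting $n\to\infty$ gives
$$|b_\gamma(\theta)-\bar b_\gamma|\le B\,a(\theta)^{k/(k+1)} .$$
Because $\int\partial^\gamma w_R=0$, we may replace $b_\gamma$ by $b_\gamma-\bar b_\gamma$ in (12). Thus
$$I_R\le\int w_R\Big(\frac BR\,a^{k/(k+1)}-a\Big)+O(1/R).$$
The expression in parentheses is nonpositive unless $a^{1/(k+1)}<B/R$, so it never exceeds $(B/R)^{k+1}$. Hence $I_R=O(1/R)$. As $R\to\infty$, $w_R$ increases to $e^{-1}$, and monotone convergence gives $\int\bar\Delta=0$. ∎

**Proof of Theorem 3.** For (i), rescale the loss to lie in $[0,1]$ and take
$$\Delta(\theta,y)=\ell(\theta,\delta(y))-\ell(\theta,\delta_0(y)).$$
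Then $\bar\Delta(y)$ is a positive multiple of the excess quasi-posterior loss of $\delta(y)$, which is nonnegative. By Lemma 3 it vanishes a.e.

For (ii), take
$$\Delta(\theta,y)=\mathbf 1\{H\theta\in C_0(y)\}-\mathbf 1\{H\theta\in C(y)\}.$$
By Appendix 6.1, $\mathbb E_\vartheta\Delta\le0$ for every $\vartheta$. The volume restriction gives $\bar\Delta(y)\ge0$ a.e., with equality only if $C(y)$ and $C_0(y)$ differ by a null set. Lemma 3 completes the proof. ∎

### 6.5. Proof of Theorem 4

Let $L_T(\theta,\mu)$ be the likelihood ratio of the sample relative to $P_0$, and let $Y_T=T^{-1/2}\sum_tg(Z_t,\theta_*)$. Under $P_0$, $Y_T$ converges in law to $\mathcal N(0,\Omega)$.

The score $\eta_T^\top g_T$ converges in $L^2(P_0)$ to $(G\theta+\mu)^\top\Omega^{-1}g(Z,\theta_*)$, and its supremum norm is $o(\sqrt T)$. A second-order expansion of the logarithm therefore gives, for each $(\theta,\mu)$,
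$$L_T(\theta,\mu)=\frac{\phi_\Omega(Y_T-G\theta-\mu)}{\phi_\Omega(Y_T)}+o_{P_0}(1).\tag{13}$$

Under the law of $(\theta,\mu)$ in Lemma 1, $\psi$ has a normal density $n(\psi)$. Let $L_T^*(\psi)$ be $n(\psi)$ times the average of $L_T(\theta,\mu)$ over this law conditional on $H\theta=\psi$. Let $L_T^0$ be the average of $L_T(\theta,\mu)$ over the law in (3).

Let $\alpha_T$ be the noncoverage probability of $C_T$ when $(\theta,\mu)$ is drawn as in Lemma 1. Conditioning on $\xi$ and applying Fatou's lemma gives $\limsup\alpha_T\le\alpha$. Moreover,
$$\alpha_T+c\,\mathbb E|C_T|=\mathbb E_0\Big[\int_{C_T^c}L_T^*(\psi)\,d\psi+\int_{C_T}cL_T^0\,d\psi\Big]\ge\int\mathbb E_0\min\{L_T^*(\psi),cL_T^0\}\,d\psi .$$

Replacing each likelihood ratio by its minimum with a constant $N$ can only reduce the right side. By (13) and bounded convergence, for each $\psi$ the two truncated averages differ from bounded continuous functions of $Y_T$ by $o(1)$ in $L^1$. Let $T\to\infty$, using Fatou's lemma in $\psi$, and then let $N\to\infty$, using monotone convergence. By Lemma 1,
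$$\liminf_T\big(\alpha_T+c\,\mathbb E|C_T|\big)\ge\iint\min\{p(\psi\mid y),c\}\,M(y)\,d\psi\,dy=\alpha+cv_0 .$$
Since $\limsup\alpha_T\le\alpha$, the result follows. ∎
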